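# Random density matrices: A short derivation of the mean fidelity and variance of squared Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha and Kumar obtained exact formulas for the mean fidelity and the variance of the squared Bures distance between a fixed and a random density matrix, and between two independent random density matrices. Each random state is the $n$-dimensional reduction of a Haar-random complex pure state with an environment of dimension at least $n$. We give a short, self-contained proof of these formulas. The idea is to replace eigenvalues by Cholesky pivots, which multiply under triangular products and are independent gamma variables for a Wishart matrix. One identity then covers the fixed-state and two-state problems, without correlation kernels, orthogonal polynomials, Meijer $G$-functions or Laplace inversion. It also gives every positive integer moment of the root fidelity between two such random states as a finite sum.

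## I. Introduction

Many tasks in quantum information theory require a measure of how well two states can be told apart. Two standard choices are the fidelity and the squared Bures distance [1],

$$
\mathcal F(\rho_1,\rho_2)=\Big(\operatorname{tr}\sqrt{\sqrt{\rho_1}\,\rho_2\sqrt{\rho_1}}\Big)^2,\qquad D=2-2\sqrt{\mathcal F}. \tag{1}
$$

Random states supply reference values for these quantities. Since

$$
\langle D\rangle=2-2\langle\sqrt{\mathcal F}\rangle,\qquad \operatorname{Var}(D)=4\big(\langle\mathcal F\rangle-\langle\sqrt{\mathcal F}\rangle^2\big), \tag{2}
$$

the mean and variance of $D$ are determined by $\langle\sqrt{\mathcal F}\rangle$ and $\langle\mathcal F\rangle$.

For states obtained by partial tracing [2], Życzkowski and Sommers [3] treated two random states with equal environment dimensions. Using the Itzykson–Zuber integral, they found a generating determinant for the moments and expressed the two averages through the inverse of a matrix of gamma functions. Laha, Aggarwal and Kumar [4] evaluated $\langle\sqrt{\mathcal F}\rangle$ for unequal environments and for one fixed state. Laha and Kumar [5] then evaluated $\langle\mathcal F\rangle$, and hence $\operatorname{Var}(D)$; see also the review [6]. Their proof combines Laplace inversion with three imported correlation kernels: the semicorrelated Wishart kernel, the Laguerre kernel, and the Meijer $G$-function kernel of Ref. [7]. Each kernel requires its own two-point calculation.

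In this work we prove the formulas of Ref. [5], over their whole range of parameters, from the single identity (11). We start from the Gaussian matrix entries and never need the eigenvalue density of a Wishart matrix or of a product. Given this identity, the two-state formulas require only the cancellation of factors between two Vandermonde products.

The tools are known, and we prove them in the form needed. They are Bartlett's decomposition [8,9] and the Gelfand–Naimark formula for spherical functions [10]. Spherical functions have been applied to random matrix products by Kieburg and Kösters [11], by Gorin and Sun [12], who also discuss the link with the Cholesky decomposition, and by Ahn [13]. The last two works extract singular value statistics from them. Our contribution is to use these ideas for an elementary derivation of the fidelity formulas.

The paper is arranged as follows. Section II derives the basic identity and the formulas of Ref. [5], namely Eqs. (16)–(18), (22), (23), (25) and (26). Section III gives the higher moments, and Sec. IV concludes. Appendix A proves the Gelfand–Naimark formula. Appendix B converts our expressions for the maximally mixed state into the forms given in Ref. [5].

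## II. Mean fidelity and variance of the squared Bures distance

Let $1\le n\le m$ and $v=m-n$, and write $(u)_r=\Gamma(u+r)/\Gamma(u)$. A gamma variable of shape $u$ has $r$th moment $(u)_r$. Let $G$ be an $n\times m$ matrix of independent standard complex Gaussians, and put $W=GG^\dagger$. Then $W$ is almost surely positive definite, its law is invariant under unitary conjugation, and $\langle W\rangle=m\mathbb 1$.

The random state is $\rho=W/\operatorname{tr}W$, the partial trace of the uniformly distributed unit vector $G/\|G\|$ [2]. The length and direction of a Gaussian vector are independent, so $\operatorname{tr}W=\|G\|^2$ is a gamma variable of shape $nm$ independent of $\rho$.

For a fixed state $\sigma$, put $X=\sqrt\sigma\,W\sqrt\sigma$. Since $\operatorname{tr}\sqrt X=\sqrt{\operatorname{tr}W}\sqrt{\mathcal F(\sigma,\rho)}$, independence gives

$$
\langle\mathcal F^{q/2}\rangle=\frac{\langle(\operatorname{tr}\sqrt X)^q\rangle}{(nm)_{q/2}},\qquad q\ge0. \tag{3}
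$$

As $\langle\operatorname{tr}X\rangle=m$, in terms of the eigenvalues $x_j$ of $X$ we have

$$
\langle\sqrt{\mathcal F}\rangle=\frac{1}{(nm)_{1/2}}\Big\langle\sum_j\sqrt{x_j}\Big\rangle,\qquad
\langle\mathcal F\rangle=\frac1n+\frac{2}{nm}\Big\langle\sum_{j<k}\sqrt{x_jx_k}\Big\rangle. \tag{4}
$$

*Pivots:* A positive definite matrix has a unique factorization $A=TT^\dagger$ with $T$ upper triangular and $T_{kk}>0$. Its pivots are $p_k(A)=T_{kk}^2$. Equivalently, $p_k\cdots p_n$ is the principal minor of $A$ on the indices $k,\dots,n$. Diagonal entries multiply in a product of upper triangular matrices, so for positive definite $B$,

$$
p_k(TBT^\dagger)=p_k(A)\,p_k(B). \tag{5}
$$

The pivot $p_k(W)$ is a ratio of Gram determinants. It therefore equals the squared distance from row $k$ of $G$ to the span of rows $k+1,\dots,n$. Given those rows, it is the squared length of a standard Gaussian vector of complex dimension $v+k$. Hence the pivots of $W$ are independent gamma variables of shapes $v+1,\dots,v+n$. With the notation $p^\kappa=\prod_kp_k^{\kappa_k}$, this gives

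$$
\langle p(W)^\kappa\rangle=\prod_{k=1}^n(v+k)_{\kappa_k},\qquad\kappa\in[0,\infty)^n. \tag{6}
$$

For positive definite $A$ and $\kappa\in\mathbb R^n$, define

$$
\Phi_\kappa(A)=\big\langle p(UAU^\dagger)^\kappa\big\rangle_U, \tag{7}
$$

where $U$ is a Haar unitary. This function is continuous, depends only on the spectrum of $A$, and satisfies $\Phi_\kappa(u\mathbb 1)=u^{\kappa_1+\dots+\kappa_n}$. For $\kappa\in[0,\infty)^n$ we claim that

$$
\big\langle\Phi_\kappa(\sqrt A\,W\sqrt A)\big\rangle=\Phi_\kappa(A)\prod_{k=1}^n(v+k)_{\kappa_k}. \tag{8}
$$

To see this, take $U$ independent of $W$ and put $Z=\sqrt W\,UAU^\dagger\sqrt W$. The matrix $Z$ has the same spectrum as $\sqrt A\,U^\dagger WU\sqrt A$, and its law is invariant under unitary conjugation. So the left side of Eq. (8) equals $\langle\Phi_\kappa(Z)\rangle=\langle p(Z)^\kappa\rangle$. Now write $W=TT^\dagger$. The matrix $Q=T^{-1}\sqrt W$ is unitary, and Eq. (5) gives

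$$
p(Z)^\kappa=p(W)^\kappa\,p\big(QUA(QU)^\dagger\big)^\kappa .
$$

Given $W$, the matrix $QU$ is Haar distributed, so the last factor averages to $\Phi_\kappa(A)$. Equation (6) now proves Eq. (8).

*From eigenvalues to pivots:* Let $\Delta(x)=\det[x_j^{k-1}]=\prod_{i<k}(x_k-x_i)$. If $A$ has distinct positive eigenvalues $x_1,\dots,x_n$ and $\kappa\in\mathbb R^n$, the Gelfand–Naimark formula states that

$$
\frac{\det[x_j^{\,k-1+\kappa_k}]_{j,k=1}^n}{\Delta(x)}=c_\kappa\Phi_\kappa(A),\qquad
c_\kappa=\prod_{i<k}\frac{k-i+\kappa_k-\kappa_i}{k-i}. \tag{9}
$$

Appendix A proves it by a short induction on $n$.

Let $f(x)=\sum_\kappa f_\kappa x^\kappa$ be a finite sum with nonnegative real exponents that is symmetric in $x_1,\dots,x_n$. We write $f(A)$ for its value at the eigenvalues of $A$. By symmetry,

$$
f(x)\Delta(x)=\sum_{\tau\in S_n}\operatorname{sgn}(\tau)\,f(x_{\tau(1)},\dots,x_{\tau(n)})\prod_kx_{\tau(k)}^{k-1}
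=\sum_\kappa f_\kappa\det[x_j^{\,k-1+\kappa_k}].
$$

Equation (9) therefore yields

$$
f(A)=\sum_\kappa f_\kappa\,c_\kappa\,\Phi_\kappa(A), \tag{10}
$$

and continuity extends this to repeated eigenvalues. Thus, in a symmetric expression, eigenvalues may be replaced by pivots in a random basis, provided each monomial receives the weight $c_\kappa$. Applying Eq. (10) to $\sqrt A\,W\sqrt A$ and using Eq. (8), we obtain for every positive definite $A$

$$
\boxed{\;\big\langle f(\sqrt A\,W\sqrt A)\big\rangle=\sum_\kappa f_\kappa\,c_\kappa\,\Phi_\kappa(A)\prod_{k=1}^n(v+k)_{\kappa_k}.\;} \tag{11}
$$

The sums in Eq. (4) involve two kinds of weights. If $\kappa_j=\frac12$ and all other entries vanish, then $c_\kappa$ equals

$$
w_j=\prod_{i\ne j}\frac{j-i+\frac12}{j-i}
=\frac{(\frac32)_{j-1}}{(j-1)!}\,\frac{(\frac12)_{n-j}}{(n-j)!}
=\frac2\pi\,(j)_{1/2}\,(n-j+1)_{-1/2}. \tag{12}
$$

If $\kappa_j=\kappa_k=\frac12$ with $j<k$ and all other entries vanish, then $c_\kappa$ has the same factors as $w_jw_k$, except for the pair $\{j,k\}$. That pair contributes $1$ to $c_\kappa$ and $[(j-k)^2-\frac14]/(j-k)^2$ to $w_jw_k$. So $c_\kappa$ equals

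$$
w_{jk}=\frac{(j-k)^2}{(j-k)^2-\frac14}\,w_jw_k. \tag{13}
$$

### A. One fixed state $\sigma$ and one random state $\rho$

Suppose first that $\sigma$ has distinct positive eigenvalues $\sigma_j=1/a_j$. In Eq. (11), take $A=\sigma$ and $f=\prod_k(1+tx_k^\alpha)$ with $\alpha>0$, and use Eq. (9) for $c_\kappa\Phi_\kappa(\sigma)$. Linearity in each column sums the result over $\kappa\in\{0,\alpha\}^n$:

$$
\big\langle\det(\mathbb 1+tX^\alpha)\big\rangle
=\frac{\det\big[\sigma_j^{k-1}+t\,(v+k)_\alpha\,\sigma_j^{k-1+\alpha}\big]}{\det[\sigma_j^{k-1}]}
=\det(\mathbb 1+tV^{-1}B_\alpha). \tag{14}
$$

Here $V=[a_j^{l-1}]_{j,l=1}^n$ and $B_\alpha=[(m-l+1)_\alpha\,a_j^{l-1-\alpha}]_{j,l=1}^n$. For the second equality, multiply row $j$ of both determinants by $a_j^{n-1}$ and reverse the columns by setting $l=n+1-k$.

In the notation of Ref. [5], let $\eta^{i,l}$ and $\zeta^{(i)}$ be the matrices obtained from $V$ by replacing column $i$ with $[(m-l+1)_{1/2}\,a_j^{l-3/2}]_j$ and $[(m-i+1)\,a_j^{i-2}]_j$, respectively. Cramer's rule gives

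$$
(V^{-1}B_{1/2})_{il}=\frac{\det\eta^{i,l}}{\Delta(a)},\qquad (V^{-1}B_1)_{ii}=\frac{\det\zeta^{(i)}}{\Delta(a)}. \tag{15}
$$

For $\alpha=\frac12$, the coefficients of $t$ and $t^2$ in Eq. (14) are the two averages in Eq. (4). Hence

$$
\langle\sqrt{\mathcal F}\rangle=\frac{1}{(nm)_{1/2}\,\Delta(a)}\sum_{i=1}^n\det\eta^{i,i}, \tag{16}
$$

$$
\langle\mathcal F\rangle=\frac1n+\frac{2}{nm\,\Delta(a)^2}\sum_{i<l}\big(\det\eta^{i,i}\det\eta^{l,l}-\det\eta^{i,l}\det\eta^{l,i}\big). \tag{17}
$$

Reference [5] writes the first term of Eq. (17) as $\sum_i\det\zeta^{(i)}/[nm\,\Delta(a)]$. The coefficient of $t$ in Eq. (14) with $\alpha=1$ shows that this equals $\langle\operatorname{tr}X\rangle/(nm)=1/n$.

The fidelity is continuous and bounded. So when $\sigma$ has repeated or zero eigenvalues, the averages are the limits of Eqs. (16) and (17). The two extreme cases can also be read off directly.

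*Pure state $\sigma$:* By unitary invariance, $\operatorname{tr}\sqrt X$ is distributed as $\sqrt{W_{11}}$, and $W_{11}$ is a gamma variable of shape $m$. Equation (3) gives

$$
\langle\mathcal F^{q/2}\rangle=\frac{(m)_{q/2}}{(nm)_{q/2}};\qquad\text{in particular}\quad
\langle\sqrt{\mathcal F}\rangle=\frac{(m)_{1/2}}{(nm)_{1/2}},\quad\langle\mathcal F\rangle=\frac1n. \tag{18}
$$

*Maximally mixed $\sigma$:* Here $\Phi_\kappa(\sigma)=n^{-(\kappa_1+\dots+\kappa_n)}$, so Eqs. (4) and (11) give

$$
\langle\sqrt{\mathcal F}\rangle=\frac{1}{\sqrt n\,(nm)_{1/2}}\sum_{j=1}^nw_j\,(v+j)_{1/2}, \tag{19}
$$

$$
\langle\mathcal F\rangle=\frac1n+\frac{2}{n^2m}\sum_{1\le j<k\le n}w_{jk}\,(v+j)_{1/2}\,(v+k)_{1/2}. \tag{20}
$$

Reference [5] expresses these averages through the hypergeometric quantities

$$
\xi_{j,k}=\frac{j!}{(v+j)!}\binom{1/2}{j}^2\,{}_3F_2\big(v+\tfrac32,-j,-k;\tfrac32-j,\tfrac32-k;1\big). \tag{21}
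$$

They are not needed to evaluate the averages, but Newton's difference formula recovers those forms as well (Appendix B):

$$
\langle\sqrt{\mathcal F}\rangle=\frac{\Gamma(v+\frac32)}{\sqrt n\,(nm)_{1/2}}\sum_{j=0}^{n-1}\xi_{j,j}
=\frac{2}{\sqrt n\,(nm)_{1/2}}\sum_{j=0}^{n-1}\binom{1/2}{j}\binom{1/2}{j+1}\frac{(m)_{1/2-j}}{(n+1)_{-j-1}}, \tag{22}
$$

$$
\langle\mathcal F\rangle=\frac1n+\frac{2\,\Gamma(v+\frac32)^2}{n^2m}\sum_{0\le j<k\le n-1}\big(\xi_{j,j}\xi_{k,k}-\xi_{j,k}\xi_{k,j}\big). \tag{23}
$$

In each case $\operatorname{Var}(D)$ follows from Eq. (2).

### B. Two independent random states $\rho_1$ and $\rho_2$

Let $\rho_i=W_i/\operatorname{tr}W_i$, where $W_1$ and $W_2$ are independent with parameters $m_1,m_2\ge n$. Put $v_i=m_i-n$ and $X=\sqrt{W_1}\,W_2\sqrt{W_1}$. The two traces and the two states are mutually independent, so Eq. (3) holds with denominator $(nm_1)_{q/2}(nm_2)_{q/2}$.

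Average over $W_2$ using Eq. (11) with $A=W_1$, and then over $W_1$ using Eq. (8) with $A=\mathbb 1$. This gives

$$
\langle f(X)\rangle=\sum_\kappa f_\kappa\,c_\kappa\prod_{k=1}^n(v_1+k)_{\kappa_k}(v_2+k)_{\kappa_k}. \tag{24}
$$

Take $f=\sum_j\sqrt{x_j}$ and $f=\sum_{j<k}\sqrt{x_jx_k}$, insert the weights (12) and (13), and use $\langle\operatorname{tr}X\rangle=nm_1m_2$. With

$$
g_j=(j)_{1/2}\,(j+v_1)_{1/2}\,(j+v_2)_{1/2}\,(n-j+1)_{-1/2},
$$

we obtain

$$
\langle\sqrt{\mathcal F}\rangle=\frac{2}{\pi\,(nm_1)_{1/2}(nm_2)_{1/2}}\sum_{j=1}^ng_j, \tag{25}
$$

$$
\langle\mathcal F\rangle=\frac1n+\frac{8}{\pi^2n^2m_1m_2}\sum_{1\le j<k\le n}\frac{(j-k)^2}{(j-k)^2-\frac14}\,g_jg_k. \tag{26}
$$

These are the two-state formulas of Ref. [5], and Eq. (2) again gives $\operatorname{Var}(D)$.

As a check, for $n=3$ the weights are $(w_1,w_2,w_3)=(w_{12},w_{13},w_{23})=(\frac38,\frac34,\frac{15}8)$. With $m_1=m_2$ they reproduce the explicit three-dimensional formulas of Ref. [3].

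## III. Higher moments of the root fidelity

For the two random states of Sec. II B and a positive integer $q$, take $f=(\sum_k\sqrt{x_k})^q$ in Eq. (24). The multinomial theorem gives

$$
\langle\mathcal F^{q/2}\rangle=\frac{q!}{(nm_1)_{q/2}(nm_2)_{q/2}}\sum_{\nu_1+\dots+\nu_n=q}c_{\nu/2}\prod_{k=1}^n\frac{(v_1+k)_{\nu_k/2}\,(v_2+k)_{\nu_k/2}}{\nu_k!}, \tag{27}
$$

where the $\nu_k$ are nonnegative integers and $c_{\nu/2}$ is the product in Eq. (9). This determines every cumulant of $D$. For $m_1=m_2$, the same moments are encoded in the generating determinant of Ref. [3].

## IV. Summary and outlook

We have derived the exact formulas of Ref. [5] by passing from eigenvalues to pivots. The derivation also explains their shape. Each random state contributes factors $(v+j)_{1/2}$, which are the mean square roots of the pivots of its Wishart matrix. The other factors in the summands of Eqs. (25) and (26) come from a ratio of Vandermonde products and do not depend on the ensemble.

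Apart from Eq. (6), the proof of Eq. (8) used only the positivity and unitary invariance of $W$. For other unitarily invariant ensembles of full-rank states, such as the Bures–Hall ensemble, the corresponding problem is thus reduced to finding joint moments of the pivots.

## Appendix A: Proof of Eq. (9)

We use the standard induction over principal submatrices. The density (A2) is known from Refs. [14,15]; see also Ref. [16] for this type of induction.

Take $A=\operatorname{diag}(x)$ with $0<x_1<\dots<x_n$. Put $s_k=k-1+\kappa_k$ and $K_n=\prod_{k=0}^{n-1}k!$, so that $c_\kappa=\Delta(s)/K_n$. The claim is

$$
\Delta(s)\,\Delta(x)\,\Phi_\kappa(A)=K_n\det[x_j^{s_k}].
$$

This is clear for $n=1$, so let $n\ge2$. Adding a constant $u$ to every $\kappa_k$ multiplies both sides by $(\det A)^u$. We may therefore assume $s_1=\kappa_1=0$.

Let $R$ be the box $x_j<y_j<x_{j+1}$, $1\le j\le n-1$. Integrating row by row gives

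$$
s_2\cdots s_n\int_R\det[y_j^{\,s_{k+1}-1}]_{j,k=1}^{n-1}\,dy
=\det[x_{j+1}^{s_{k+1}}-x_j^{s_{k+1}}]_{j,k=1}^{n-1}
=\det[x_j^{s_k}]_{j,k=1}^n. \tag{A1}
$$

For the last step, subtract consecutive rows in the $n\times n$ determinant, whose first column consists of ones. The case $\kappa=0$ reads $(n-1)!\int_R\Delta(y)\,dy=\Delta(x)$.

Let $Y$ be $UAU^\dagger$ with its first row and column deleted. Cramer's rule for the $(1,1)$ entry of $U(z-A)^{-1}U^\dagger$ gives

$$
\chi(z):=\det(z-Y)=\sum_{i=1}^n\omega_i\prod_{l\ne i}(z-x_l),\qquad\omega_i=|U_{1i}|^2.
$$

The first row of $U$ is a uniform unit vector in $\mathbb C^n$, so $\omega$ is uniform on the probability simplex. By Lagrange interpolation, $\omega\mapsto\chi$ is an affine bijection from the hyperplane $\sum_i\omega_i=1$ onto the real monic polynomials of degree $n-1$. Its inverse is $\omega_i=\chi(x_i)/\prod_{l\ne i}(x_i-x_l)$. All $\omega_i$ are positive exactly when $(-1)^{n-i}\chi(x_i)>0$ for every $i$, that is, when $\chi$ has one root $y_j$ in each interval $(x_j,x_{j+1})$.

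Thus the coefficients of $\chi$ are uniformly distributed on the image of $R$ under the map from roots to coefficients. That map has Jacobian $\pm\Delta(y)$. With the normalization found above, the eigenvalues of $Y$ have density

$$
(n-1)!\,\frac{\Delta(y)}{\Delta(x)},\qquad y\in R. \tag{A2}
$$

Finally, put $\kappa'=(\kappa_2,\dots,\kappa_n)$ and $s'_k=s_{k+1}-1$. The last $n-1$ pivots of $UAU^\dagger$ are the pivots of $Y$, and the law of $Y$ is invariant under unitary conjugation. Hence $\Phi_\kappa(A)=\langle p(Y)^{\kappa'}\rangle=\langle\Phi_{\kappa'}(Y)\rangle$. Since $\Delta(s)=s_2\cdots s_n\,\Delta(s')$, Eq. (A2), the induction hypothesis and Eq. (A1) give

$$
\begin{aligned}
\Delta(s)\Delta(x)\Phi_\kappa(A)
&=(n-1)!\;s_2\cdots s_n\int_R\Delta(s')\,\Delta(y)\,\Phi_{\kappa'}(\operatorname{diag}y)\,dy\\
&=(n-1)!\,K_{n-1}\det[x_j^{s_k}]=K_n\det[x_j^{s_k}].
\end{aligned}
$$

This completes the induction.

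## Appendix B: Proof of Eqs. (22) and (23)

Write $b_l=\binom{1/2}{l}$, with $b_l=0$ for $l<0$. Let $h(s)=\Gamma(v+s+\frac32)/\Gamma(v+s+1)$, and let $\delta\phi(s)=\phi(s+1)-\phi(s)$. Induction on $l$ gives

$$
\delta^lh(r)=l!\,b_l\,\frac{\Gamma(v+r+\frac32)}{(v+r+l)!},\qquad r,l=0,1,2,\dots. \tag{B1}
$$

The polynomial $\binom sj$ has degree $j$ and leading coefficient $1/j!$, so $c_\kappa=\det\big[\binom{k-1+\kappa_k}{j-1}\big]_{k,j=1}^n$. Equation (11) with $A=\mathbb 1$ and $f=\prod_k(1+t\sqrt{x_k})$ therefore gives

$$
\big\langle\det(\mathbb 1+t\sqrt W)\big\rangle=\det\Big[\binom kj+t\,h(k)\binom{k+\frac12}{j}\Big]_{k,j=0}^{n-1}.
$$

By Newton's formula $\phi(k)=\sum_i\binom ki\delta^i\phi(0)$, the matrix on the right is $P(\mathbb 1+tN)$. Here $P=\big[\binom ki\big]$ has determinant one, and

$$
N_{ij}=\delta^i\Big[\binom{s+\frac12}{j}h(s)\Big]_{s=0}
=\sum_{r=0}^i\binom ir\,b_{j-r}\,\delta^{i-r}h(r)
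=\frac{i!}{(v+i)!}\sum_{r=0}^ib_{i-r}\,b_{j-r}\,\frac{\Gamma(v+r+\frac32)}{r!},
$$

by the Leibniz rule for differences and Eq. (B1). In terms of rising factorials, $b_{j-r}=(-1)^rb_j\,(-j)_r/(\frac32-j)_r$. The last sum is then a multiple of the defining series of the ${}_3F_2$ in Eq. (21), and

$$
N_{ij}=\Gamma(v+\tfrac32)\,b_i^{-1}\,\xi_{i,j}\,b_j.
$$

Thus $N$ is similar to $\Gamma(v+\frac32)\,\xi$, and $\langle\det(\mathbb 1+t\sqrt W)\rangle=\det\big(\mathbb 1+t\,\Gamma(v+\frac32)\,\xi\big)$. Inserting the coefficients of $t$ and $t^2$ into Eq. (4), with $X=W/n$, proves Eq. (23) and the first form of Eq. (22).

For the second form, which Ref. [5] takes from Ref. [17], expand $h$ backwards from $n-1$. For $0\le i\le n-1$,

$$
h(n-1-i)=\sum_{j=0}^i(-1)^j\binom ij\delta^jh(n-1-j)=\sum_{j=0}^i(-1)^j\binom ij\,j!\,b_j\,(m)_{1/2-j}.
$$

Equation (12) and the Chu–Vandermonde identity give

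$$
\sum_{i=j}^{n-1}\binom ij\,w_{n-i}
=\frac{(\frac12)_j}{j!}\sum_{i=j}^{n-1}\frac{(\frac32)_{n-1-i}}{(n-1-i)!}\,\frac{(j+\frac12)_{i-j}}{(i-j)!}
=\frac{(\frac12)_j}{j!}\binom{n}{j+1}.
$$

Since $(-1)^j(\frac12)_j=2\,(j+1)!\,b_{j+1}$, the sum in Eq. (19) equals

$$
\sum_{i=0}^{n-1}w_{n-i}\,h(n-1-i)=2\sum_{j=0}^{n-1}b_j\,b_{j+1}\,\frac{n!}{(n-1-j)!}\,(m)_{1/2-j}.
$$

As $n!/(n-1-j)!=1/(n+1)_{-j-1}$, this is the second form of Eq. (22).
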